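\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[top=1in,bottom=1in,left=1.1in,right=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FWER}{\mathrm{FWER}}

\begin{document}

\title{A Short Proof of Covariate Adaptive Family-wise Error Rate Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the weights of a Bonferroni procedure are learned from the p-values being tested, control of the family-wise error rate (FWER) is no longer automatic. For their covariate-adaptive procedure, Zhou, Zhang and Chen bounded the FWER over $m$ hypotheses by $\alpha+J_m$, and showed that $J_m$ vanishes at a rate depending on how many moments the covariates have. We give a short and elementary proof of this theorem. Outside an event of probability $O(1/m)$, the quasi log-likelihood falls off quadratically from its maximum, and this one inequality controls the effect of changing any p-value. The only concentration bounds used are those of Chebyshev and Hoeffding. The argument needs four moments instead of more than eight, and it gives the faster rate $J_m=O(\alpha/m)$, which cannot be improved.
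\end{abstract}

\section{Introduction}

A genome-wide association study tests millions of hypotheses, and its findings are usually reported under a limit $\alpha$ on the family-wise error rate (FWER), the chance that some true null is rejected. The Bonferroni method meets this limit by sharing $\alpha$ equally among the $m$ hypotheses. If each hypothesis comes with covariates that indicate how promising it is, an unequal division can detect more signals.

Unequal divisions have been studied under the name of p-value weighting. \citet{GRW} and \citet{RW} analyzed weights based on prior information. \citet{IH} obtained finite-sample guarantees for learned weights by fitting them on held-out hypotheses. \citet{LB} learned weights for false discovery rate control from censored p-values, a device also found in \citet{Storey}. For the FWER, \citet{ZZC} fitted a logistic mixture model to all the censored p-values. Their Theorem~1 states that $\FWER\le\alpha+J_m$, where $J_m$ sums the sensitivities of the thresholds to their own p-values, and that
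\begin{equation}\label{eq-old}
J_m=\begin{cases}
o(\alpha m^{(1-q)/4}), & 2\le q\le 2+\sqrt5,\\
O(\alpha m^{-q/(1+q)}), & q>2+\sqrt5,
\end{cases}
\end{equation}
when the covariates have bounded moments of some order above $4q$. Their proof, the only one we know of, runs through eight lemmas and four propositions. It expands the difference of two estimating equations, controls the remainders by Rosenthal's inequality, Dudley's entropy integral and McDiarmid's inequality, and balances the resulting exponents by a linear program.

We keep their inequality $\FWER\le\alpha+J_m$ and replace the rest by a comparison of likelihood values. Suppose that the average quasi log-likelihood $L$, with maximizer $\hat\beta$ over the parameter space $\B$, satisfies
\begin{equation}\label{eq-qg}
L(\hat\beta)-L(\beta)\ge\kappa\|\beta-\hat\beta\|^2\qquad\text{for all }\beta\in\B.
\end{equation}
Changing the $j$th p-value adds to $L$ a function with Lipschitz constant at most $\|x_j\|/m$, where $x_j$ is the $j$th covariate. The maximizer therefore moves by at most $\|x_j\|/(\kappa m)$. Since (\ref{eq-qg}) is global and concerns only the observed data, the perturbed estimators need no analysis of their own. Moreover, each threshold is of order $\alpha/m$ whatever the value of $\hat\beta$. We can thus let (\ref{eq-qg}) fail with probability $O(1/m)$, which is what Chebyshev's inequality provides.

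The ingredients have a history outside multiple testing. The passage from quadratic growth to stability is classical in optimization; see \citet[Proposition~4.32]{BS}. \citet{BE} and \citet{SSSS} used it for strongly convex learning problems, and \citet{GS} and \citet{CP} studied stability without convexity. Transferring curvature from the population to the sample on an event of high probability is the method of \citet{ZDW} and \citet{MBM}. The closest stability analysis we know is that of \citet{YWM}, who treat identically distributed data and losses with uniformly Lipschitz derivatives. We borrow ideas from these works but invoke none of their results. This paper makes two contributions:
\begin{itemize}
\item We prove the theorem of \citet{ZZC} from first principles in about two pages, with no expansion of the estimator and no chaining.
\item The same proof gives $J_m=O(\alpha/m)$ under weaker conditions. This order is attained, so the change of regime in (\ref{eq-old}) comes from the method of proof and not from the procedure.
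\end{itemize}

\section{Methodology}

\subsection{The setup}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the positive semidefinite order, and $\vee$, $\wedge$ for maximum and minimum. The positive constants $c$ and $C$ may change between occurrences, but never depend on $m$, on $\alpha$ or on the index of a hypothesis.

The data are p-values $p_i\in[0,1]$ and covariates $x_i\in\mathbb{R}^d$, $i=1,\dots,m$, with $d$ fixed. The true nulls form a nonrandom set $\mathcal{M}_0$ of size $m_0$, and the target level is $\alpha\in(0,1)$. We fix tuning parameters $\gamma,k\in(0,1)$, $0<\varepsilon_1<\varepsilon_2<1$ and $\varepsilon>0$, and a compact set $\B\subset\mathbb{R}^d$. Put $y_i=\mathbb{I}(p_i>\gamma)$, $z_i=(x_i,y_i)$ and $\sigma(u)=(1+e^{-u})^{-1}$.

\subsection{The procedure}

\citet{ZZC} use a working model in which $p_i$ is uniform with probability $\sigma(x_i^\T\beta)$ and otherwise has distribution function $t^k$. The model need not be correct. It gives $y_i$ the log-likelihood $l(\beta;z_i)=g_{y_i}(x_i^\T\beta)$, where
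\[
g_y(u)=\log\left[\sigma(u)a_y+\{1-\sigma(u)\}b_y\right],\qquad
(a_0,b_0)=(\gamma,\gamma^k),\quad (a_1,b_1)=(1-\gamma,1-\gamma^k).
\]
Let $\hat\beta$ maximize $L(\beta)=m^{-1}\sum_{i=1}^m l(\beta;z_i)$ over $\B$, with ties broken by a measurable rule depending on $z_1,\dots,z_m$. Define the weights
\[
w_i(\beta)=\left\{\frac{1-\pi_i(\beta)}{\pi_i(\beta)}\right\}^{1/(1-k)},\qquad
\pi_i(\beta)=\{\sigma(x_i^\T\beta)\vee\varepsilon_1\}\wedge\varepsilon_2 .
\]
Hypothesis $j$ is rejected when $p_j\le\hat t_j\wedge\gamma$, where
\begin{equation}\label{eq-t}
\hat t_j=\frac{\alpha(1-\gamma)w_j(\hat\beta)}{D},\qquad
D=\left\{\sum_{i=1}^m y_iw_i(\hat\beta)\right\}\vee\left\{\alpha(1-\gamma)(\varepsilon/k)^{1/(1-k)}\right\}.
\end{equation}
This is the rule in Section~2.3 of their paper, where $D=\alpha(1-\gamma)(\hat\tau/k)^{1/(1-k)}$ in their notation.

We record the properties of these functions that will be used. The weight $w_i(\beta)$ equals $e^{-u/(1-k)}$, with $u$ the value of $x_i^\T\beta$ clipped to a fixed bounded interval. Hence
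\begin{equation}\label{eq-w}
c\le w_i(\beta)\le C,\qquad |w_i(\beta)-w_i(\beta')|\le C\|x_i\|\,\|\beta-\beta'\|.
\end{equation}
Next, $g_y'(u)=\sigma\{u+\log(a_y/b_y)\}-\sigma(u)$. As $0<\sigma<1$, $0<\sigma'\le1/4$ and $|\sigma''|\le1/4$, we get
\begin{equation}\label{eq-g}
|g_y'|\le1,\qquad |g_1'-g_0'|\le1,\qquad |g_y''|\le1,\qquad |g_y''(u)-g_y''(v)|\le1\wedge|u-v|.
\end{equation}

\section{Asymptotic FWER control}

For $a\in\{0,1\}$, let $\hat\beta(p_{j\to a})$ and $\hat t_j(p_{j\to a})$ be the estimator and the threshold recomputed after $p_j$, and hence $y_j$, is replaced by $a$. Both are measurable with respect to the $\sigma$-field $\mathcal{F}_j$ generated by $x_j$ and $(z_i)_{i\ne j}$. The quantity to be bounded is
\[
J_m=\sum_{j=1}^m\E\left|\hat t_j(p_{j\to0})-\hat t_j(p_{j\to1})\right|.
\]

\begin{assumption}\label{ass-null}
For every $j\in\mathcal{M}_0$ and $t\ge0$, we have $\PP(p_j\le t\mid\mathcal{F}_j)\le t$.
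\end{assumption}

This holds if the pairs $(x_i,p_i)$ are independent and each null p-value is super-uniform given its covariate. It also holds if, given all the covariates, each null p-value is super-uniform and independent of the other p-values. Assumption~1 of \citet{ZZC} displays only the marginal inequality $\PP(p_j\le t)\le t$. The conditional form is implicit in their proof, which integrates over $p_j$ while treating $\hat t_j(p_{j\to a})$ as a constant. Example~\ref{ex-marginal} shows that FWER control can fail under the marginal inequality alone. Our bound on $J_m$ uses only the marginal inequality.

\begin{proposition}[\citealp{ZZC}]\label{pro-fwer}
Under Assumption \ref{ass-null}, $\FWER\le\alpha+J_m$.
\end{proposition}

A proof is included for completeness. To bound $J_m$ we must know how far one p-value can move $\hat\beta$. The next three assumptions are those of \citet{ZZC}.

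\begin{assumption}\label{ass-ind}
The vectors $z_1,\dots,z_m$ are independent; their laws may differ.
\end{assumption}

\begin{assumption}\label{ass-lim}
As $m\to\infty$, $\E L(\beta)$ converges uniformly on $\B$ to a continuous function $\LL(\beta)$.
\end{assumption}

\begin{assumption}\label{ass-max}
The maximum of $\LL$ over $\B$ is attained at exactly one point $\beta^*$.
\end{assumption}

\begin{proposition}\label{pro-stab}
Let Assumptions \ref{ass-ind}--\ref{ass-max} hold, together with the following conditions:\\
(i) $\E\|x_i\|^4\le M$ for all $i$ and $m$, where $M\ge1$ is a constant;\\
(ii) $\beta^*$ is an interior point of $\B$;\\
(iii) there is $\lambda>0$ such that $\E\nabla^2L(\beta^*)\preceq-\lambda I$ for all large $m$.\\
Then, for all large $m$, there is an event $\Omega$ with $\PP(\Omega^c)\le C/m$ on which
\[
\frac1m\sum_{i=1}^m\|x_i\|\le C\qquad\text{and}\qquad
\|\hat\beta(p_{j\to0})-\hat\beta(p_{j\to1})\|\le\frac{C\|x_j\|}{m}\quad(j=1,\dots,m).
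\]
\end{proposition}

Inserting this bound into (\ref{eq-t}) leads to the main result.

\begin{theorem}\label{the-main}
Let Assumptions \ref{ass-null}--\ref{ass-max} and Conditions (i)--(iii) hold, and suppose that\\
(iv) $\liminf_{m\to\infty}m_0/m>0$.\\
Then, for all large $m$,
\[
\FWER\le\alpha+J_m\qquad\text{and}\qquad J_m\le\frac{C\alpha}{m}+Cme^{-cm}.
\]
In particular, $J_m=O(\alpha/m)$ if $\alpha$ is fixed, or more generally if $\log(1/\alpha)=o(m)$.
\end{theorem}

Theorem~\ref{the-main} contains Theorem~1 of \citet{ZZC}. Their moment condition, of order above $4q\ge8$, implies our Condition (i). Their Conditions (v), (vii) and (viii) are our (ii), (iii) and (iv). Both cases of (\ref{eq-old}) follow from $J_m=O(\alpha/m)$, because $(q-1)/4<1$ for $q\le2+\sqrt5$ and $q/(1+q)<1$ for every $q\ge2$. We do not need their Conditions (iii), (iv) and (vi), which ask for a rate in Assumption~\ref{ass-lim} and for smoothness and curvature of $\LL$. The proofs, and the calculations for the following two examples, are in the supplementary material.

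\begin{example}[The order of $J_m$ is attained]\label{ex-sharp}
Let $x_i=1$ and $\B=[-1,1]$. Take independent p-values that are null and uniform for odd $i$, and have distribution function $t^k$ for even $i$. All the hypotheses of both theorems hold, and $J_m\ge\{1-o(1)\}\alpha(1-\gamma)/m$.
\end{example}

\begin{example}[Marginal super-uniformity is not enough]\label{ex-marginal}
Let all the p-values be null, independent and uniform, and set $x_i=\mathbb{I}(p_i\le0.07\text{ or }p_i>0.91)$. Take $\gamma=1/4$, $k=1/2$, $\varepsilon_1=0.1$, $\varepsilon_2=0.9$ and $\B=[-2,2]$. All the hypotheses of both theorems hold, except that Assumption~\ref{ass-null} holds only marginally. At $\alpha=0.05$, we have $\liminf\FWER>0.18$.
\end{example}

\section{Discussions}

The proof uses the logistic and beta forms only through (\ref{eq-w}) and (\ref{eq-g}). It therefore covers other weights and working likelihoods that obey such bounds up to constants. Two questions are left open. First, like the original theorem, ours keeps $k$ and $\gamma$ fixed, whereas in practice both are chosen from the data. Second, genetic p-values are locally dependent. The bound on $J_m$ uses independence only in the variances of finitely many averages and in the lower tail of $\sum_iy_i$, so the main obstacle to handling dependence appears to lie in Proposition~\ref{pro-fwer}.

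\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

Section~\ref{sec-ex} checks the two examples and is not used afterwards. Sections~\ref{sec-props} and~\ref{sec-thm} together form the complete proof of Theorem~\ref{the-main}.

\section{More about Examples 1 and 2}\label{sec-ex}

Let $\phi(\beta)=\sigma(\beta)\gamma+\{1-\sigma(\beta)\}\gamma^k$, so that $\phi'<0$. The smooth function
\[
K_b(\beta)=\phi(b)\log\phi(\beta)+\{1-\phi(b)\}\log\{1-\phi(\beta)\}
\]
has its only maximum at $\beta=b$, and $K_b''(b)=-\phi'(b)^2/[\phi(b)\{1-\phi(b)\}]<0$.

In Example~\ref{ex-sharp}, $\E L$ and its second derivative are within $O(1/m)$ of $K_0$ and $K_0''$, uniformly on $\B$. The hypotheses thus hold with $\beta^*=0$. Let $N_j=\sum_{i\ne j}y_i$. With probability tending to one, all the $N_j$ exceed $cm$, and the first term in the definition of $D$ is the larger. The weights are equal and cancel, leaving $\hat t_j(p_{j\to a})=\alpha(1-\gamma)/(N_j+a)$. The two values differ by at least $\alpha(1-\gamma)/m^2$, and summing over $j$ gives the claim.

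In Example~\ref{ex-marginal}, $\PP(x_i=1)=0.16$ and $\PP(y_i=0\mid x_i=1)=7/16=\phi(-\log3)$. Hence $\E L$ is a constant plus $0.16K_{-\log3}$, and $\beta^*=-\log 3$. With probability tending to one, $\phi(\hat\beta)$ is the frequency of $y_i=0$ among the indices with $x_i=1$, so $\hat\beta\to\beta^*$ in probability. The weight tends to $9$ where $x_i=1$ and equals $1$ where $x_i=0$. Therefore $D/m\to0.09\times9+0.66=1.47$, and the common value of $m\hat t_i$ at $x_i=1$ tends to $6.75\alpha/1.47>4\alpha$. With probability tending to one, every $p_i\le4\alpha/m$ is then rejected. It follows that $\liminf\FWER\ge1-e^{-4\alpha}$, which exceeds $0.18$ at $\alpha=0.05$.

\section{Proofs of Propositions 1 and 2}\label{sec-props}

\begin{proof}[Proof of Proposition \ref{pro-fwer}]
Let $j\in\mathcal{M}_0$. If $j$ is rejected, then $y_j=0$ and so $p_j\le\hat t_j(p_{j\to0})$. By Assumption~\ref{ass-null}, this has probability at most $\E\hat t_j(p_{j\to0})$. The same assumption gives $\E(y_j\mid\mathcal{F}_j)\ge1-\gamma$, so that
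\[
\E(y_j\hat t_j)=\E\{y_j\hat t_j(p_{j\to1})\}\ge(1-\gamma)\E\hat t_j(p_{j\to1}).
\]
Since $\sum_{j=1}^my_j\hat t_j\le\alpha(1-\gamma)$ by (\ref{eq-t}), the union bound yields
\[
\FWER\le\sum_{j\in\mathcal{M}_0}\E\hat t_j(p_{j\to0})\le J_m+\sum_{j\in\mathcal{M}_0}\E\hat t_j(p_{j\to1})\le J_m+\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro-stab}]
We define $\Omega$, show that (\ref{eq-qg}) holds on it, and then change one p-value.

\emph{Step 1: the event.} Choose $0<\rho\le\lambda/(4M)$ such that the open ball $U=\{\beta:\|\beta-\beta^*\|<\rho\}$ lies in $\B$. The set $\B\setminus U$ is compact, so Assumptions~\ref{ass-lim} and~\ref{ass-max} provide $\eta>0$ with $\LL\le\LL(\beta^*)-4\eta$ on it. Fix a finite set $\mathcal{N}\subset\B\setminus U$ such that every point of $\B\setminus U$ is within distance $\eta/(2M)$ of $\mathcal{N}$. None of these choices depends on $m$. Since $\nabla^2l(\beta;z_i)=g_{y_i}''(x_i^\T\beta)x_ix_i^\T$, the last bound in (\ref{eq-g}) gives
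\begin{equation}\label{eq-A}
\nabla^2l(\beta;z_i)\preceq A_i:=\nabla^2l(\beta^*;z_i)+\|x_i\|^2(1\wedge\rho\|x_i\|)I\qquad(\beta\in U).
\end{equation}
Let $\Omega$ be the event that
\begin{equation}\label{eq-omega}
\frac1m\sum_{i=1}^m\|x_i\|\le2M,\qquad
\frac1m\sum_{i=1}^mA_i\preceq-\frac\lambda2I,\qquad
L(b)-L(\beta^*)\le-2\eta\quad(b\in\mathcal{N}).
\end{equation}
For large $m$, the expectations of the left-hand sides are at most
\[
M,\qquad(-\lambda+\rho M)I\preceq-\frac{3\lambda}{4}I,\qquad-3\eta,
\]
respectively, so each inequality has a fixed margin. Each left-hand side is an average of $m$ independent terms. By (\ref{eq-g}), their norms are at most $\|x_i\|$, $2\|x_i\|^2$ and $\mathrm{diam}(\B)\|x_i\|$, respectively, so Condition (i) bounds their second moments. Chebyshev's inequality, applied to the $1+|\mathcal{N}|$ scalar averages and to the $d^2$ entries of the matrix average, gives $\PP(\Omega^c)\le C/m$.

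\emph{Step 2: quadratic growth.} From now on we work on $\Omega$. By (\ref{eq-g}) and the first inequality in (\ref{eq-omega}), $L$ is $2M$-Lipschitz. The third inequality then extends from $\mathcal{N}$ to give
\[
L(\beta)\le L(\beta^*)-\eta\le L(\hat\beta)-\eta\qquad(\beta\in\B\setminus U).
\]
Thus $\hat\beta\in U$, and hence $\nabla L(\hat\beta)=0$. By (\ref{eq-A}) and the second inequality in (\ref{eq-omega}), $\nabla^2L\preceq-(\lambda/2)I$ on the convex set $U$, so that
\[
L(\beta)\le L(\hat\beta)-\frac\lambda4\|\beta-\hat\beta\|^2\qquad(\beta\in U).
\]
These two displays prove (\ref{eq-qg}) with $\kappa=(\lambda/4)\wedge\{\eta/\mathrm{diam}(\B)^2\}$.

\emph{Step 3: changing one p-value.} Fix $j$, and let $\tilde L$ and $\tilde\beta$ be the objective and the estimator after $y_j$ is replaced by $1-y_j$. Then $\hat\beta$ and $\tilde\beta$ are $\hat\beta(p_{j\to0})$ and $\hat\beta(p_{j\to1})$ in some order. The function $(L-\tilde L)(\beta)=\pm m^{-1}(g_1-g_0)(x_j^\T\beta)$ is $(\|x_j\|/m)$-Lipschitz by (\ref{eq-g}). Using (\ref{eq-qg}) and then $\tilde L(\tilde\beta)\ge\tilde L(\hat\beta)$, we find
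\[
\kappa\|\tilde\beta-\hat\beta\|^2\le L(\hat\beta)-L(\tilde\beta)
\le(L-\tilde L)(\hat\beta)-(L-\tilde L)(\tilde\beta)
\le\frac{\|x_j\|}{m}\|\tilde\beta-\hat\beta\|.
\]
Therefore $\|\tilde\beta-\hat\beta\|\le\|x_j\|/(\kappa m)$.
\end{proof}

\section{Proof of Theorem 1}\label{sec-thm}

\begin{proof}
By Proposition~\ref{pro-fwer}, only the bound on $J_m$ remains. Assumption~\ref{ass-null} and Condition (iv) provide $\theta>0$ such that $\E\sum_iy_i\ge(1-\gamma)m_0\ge2\theta m$ for large $m$. The inequality of \citet{Hoeffding} states that a sum $S$ of $m$ independent $[0,1]$-valued variables satisfies $\PP(S\le\E S-s)\le e^{-2s^2/m}$ for $s>0$. Hence the event $G=\{\sum_iy_i\ge\theta m\}$ has $\PP(G^c)\le e^{-2\theta^2m}$.

Fix $j$. Write $\beta_a=\hat\beta(p_{j\to a})$, let $D_a$ be the corresponding value of $D$, and put $\delta_j=|\hat t_j(p_{j\to0})-\hat t_j(p_{j\to1})|$. By (\ref{eq-t}) and (\ref{eq-w}), every threshold is at most $C(k/\varepsilon)^{1/(1-k)}$, so $\delta_j\le C$ always. On $G$, we have $\sum_{i\ne j}y_i\ge\theta m-1$, so $D_0,D_1\ge cm$ and $\delta_j\le C\alpha/m$.

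On $G\cap\Omega$, Proposition~\ref{pro-stab} and (\ref{eq-w}) give $|w_i(\beta_0)-w_i(\beta_1)|\le C\|x_i\|\,\|x_j\|/m$ for every $i$. Taking the maximum with a constant does not increase differences, and $\sum_i\|x_i\|\le Cm$, so
\[
|D_0-D_1|\le w_j(\beta_1)+\sum_{i\ne j}|w_i(\beta_0)-w_i(\beta_1)|\le C(1+\|x_j\|).
\]
On this event we therefore have
\[
\delta_j\le\alpha\left\{\frac{|w_j(\beta_0)-w_j(\beta_1)|}{D_0}+\frac{w_j(\beta_1)|D_0-D_1|}{D_0D_1}\right\}
\le\frac{C\alpha(1+\|x_j\|^2)}{m^2}.
\]
Splitting each $\E\delta_j$ over $G\cap\Omega$, $G\setminus\Omega$ and $G^c$, and summing over $j$, we conclude that
\[
J_m\le\frac{C\alpha}{m^2}\sum_{j=1}^m\E(1+\|x_j\|^2)+C\alpha\,\PP(\Omega^c)+Cm\,\PP(G^c)
\le\frac{C\alpha}{m}+Cme^{-2\theta^2m}.\qedhere
\]
\end{proof}

\end{document}
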